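# Optimal Bilinear Incentives via Least Squares: A Short Proof for the Linear-Quadratic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a leader who pays a myopic follower, through a fixed bilinear incentive, to control a linear system with quadratic costs. For scalar systems with a nonzero steady-state error, Matt, Bolognani, and Dörfler determined the optimal infinite-horizon incentive and found that it does not depend on the follower's private cost unless the stability constraint is active. We give a simpler proof. The payment equals twice the follower's cost, so the best steady state solves a least-squares problem. The optimal incentive is the one that turns the follower's best response into the normal equation of that problem. This argument holds in any dimension, provided that 1 is not an open-loop eigenvalue and the resulting incentive is stabilizing. The full scalar result follows by minimizing a parabola on a half-line. We also give short proofs of the two other scalar formulas, for an integrator and for high follower cost, under the nondegeneracy conditions that they require.

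## I. Introduction

An operator of a power grid or a similar system often has to buy its control inputs from agents that it cannot command. With a *functional incentive*, the operator (the *leader*) commits once to a state-dependent payment rule, and the self-interest of the agent (the *follower*) then supplies the feedback law.

Matt, Bolognani, and Dörfler [1] study this problem for linear dynamics $(A,B)$, a tracking weight $Q$, a follower cost $R$, and a bilinear incentive with parameter $\Theta$. Their main result [1, Prop. 3] concerns scalar systems with $A\ne1$, $B>0$, and a nonzero reference. The optimal infinite-horizon parameter is $QB/(A-1)$ if this value is stabilizing, and it lies on the stability boundary otherwise. The first value does not involve $R$, which the leader rarely knows. Two companion results [1, Props. 4 and 5] cover the case $A=1$ and the limit $R\to\infty$.

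### Optimizing the Incentive vs. Optimizing the Steady State

The proof in [1] works with the parameter $\Theta$. It evaluates the finite-horizon cost in closed form and passes to a rational function of $\Theta$ in the limit. It then differentiates this function, classifies the critical point, and examines monotonicity and the boundary. The parameter $R$ disappears through a cancellation in the derivative.

We work with the steady-state input $u$ and tracking error $e$. If $G$ is the steady-state gain of the plant, the optimality conditions of the two players are

$$
\text{leader: }\ 2Ru=-G^\top Q\,e,\qquad\quad
\text{follower: }\ 2Ru=\Theta^\top e .
$$

They coincide for $\Theta=-QG$, whatever $R$ is. The leader's cost is a convex quadratic in $u$, so its optimality condition guarantees a global minimum.

### Other Related Work

*a) Contract and incentive design:* Computing the cost of inducing each action, and then optimizing over actions, is the method of Grossman and Hart [2]. Classical control-theoretic incentive design also starts from the outcome to be induced [3]. The factor two in the payment is the familiar one for a monopsonist facing a linear supply curve [4]. Recent work on linear-quadratic games handles private costs by learning them [5], which is a different problem.

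*b) Optimal steady-state control:* Controllers whose equilibrium equations reproduce the optimality conditions of a convex program are designed in [6], [7]. Equilibria of droop controllers are interpreted as minimizers in [8], [9]. Our proof combines this idea with that of [2]. We know of no earlier proof of the formulas of [1] other than the original one.

### Contributions

- **The main result.** We prove [1, Prop. 3], with both branches and uniqueness, by least squares (Propositions 1 and 2). The proof needs no finite-horizon cost formula and no analysis of a rational function. It also shows that $Q(A-I)^{-1}B$ minimizes the average cost among stabilizing incentives in any dimension, whenever it is defined and stabilizing.
- **The companion results.** For scalar systems, we obtain [1, Prop. 4] from the arithmetic-geometric mean inequality and [1, Prop. 5] from an exact stationarity equation (Propositions 3 and 4). We exclude only the degenerate case in which the error vanishes without any incentive.
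- **Complements.** In the setting of the main result, we show that finite-horizon minimizers over the closed stability interval converge to the infinite-horizon optimum. We also rederive the gradient formula of [1]. The proofs above use neither fact (Section III-C).

No result of [1] is assumed.

## II. Problem Setup

We use the model of [1]. The state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^m$ satisfy $x_{k+1}=Ax_k+Bu_k$. The tracking error is $e_k=x_k-x^{\rm ref}$. The initial state is random, with mean $\bar x_0$ and finite second moments. We write $\mu_k$ and $\Sigma_k$ for the mean and covariance of $e_k$.

Let $Q\succ0$ and $R\succ0$. The leader fixes $\Theta\in\mathbb R^{n\times m}$, pays $e_k^\top\Theta u_k$ at stage $k$, and incurs the cost

$$
J(\Theta)=\mathbb E\sum_{k=0}^{N-1}\bigl(e_k^\top Qe_k+e_k^\top\Theta u_k\bigr). \tag{1}
$$

The following assumption is in force throughout.

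**Assumption 1** (Myopic Follower). *The input $u_k$ minimizes $v^\top Rv-e_k^\top\Theta v$ over $v\in\mathbb R^m$.*

Equivalently,

$$
2Ru_k=\Theta^\top e_k. \tag{2}
$$

With $g=(A-I)x^{\rm ref}$ and $A_\Theta=A+\frac12BR^{-1}\Theta^\top$, the error obeys

$$
e_{k+1}=Ae_k+Bu_k+g=A_\Theta e_k+g. \tag{3}
$$

We call $\Theta$ *stabilizing* if all eigenvalues of $A_\Theta$ have modulus less than one.

## III. The Linear-Quadratic Case via Least Squares

By (2), the payment is $2u_k^\top Ru_k$. The leader's stage cost is therefore

$$
e_k^\top Qe_k+2u_k^\top Ru_k=e_k^\top Se_k,\qquad S=Q+\tfrac12\Theta R^{-1}\Theta^\top. \tag{4}
$$

Whenever $I-A_\Theta$ is invertible, let $e^\star=(I-A_\Theta)^{-1}g$ be the fixed point of (3), and let $u^\star$ be the response (2) to it. Then

$$
e_k=e^\star+A_\Theta^k(e_0-e^\star). \tag{5}
$$

Thus $e_k\to e^\star$ for every $e_0$ exactly when $\Theta$ is stabilizing. In that case the convergence also holds in mean square. The expected stage cost, and hence its average $J(\Theta)/N$, then converges to

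$$
J_{\rm ss}(\Theta):=e^{\star\top}Qe^\star+2u^{\star\top}Ru^\star. \tag{6}
$$

We use (6) as the definition of $J_{\rm ss}$ whenever $e^\star$ is defined.

### A. The multi-dimensional case

**Proposition 1** (Optimal Steady-State Incentive). *Suppose that $I-A$ is invertible, and let $\Theta^\circ=Q(A-I)^{-1}B$. If $\Theta^\circ$ is stabilizing, then it minimizes $\lim_{N\to\infty}J(\Theta)/N$ over all stabilizing $\Theta$.*

*Proof.* Put $G=(I-A)^{-1}B$, so that $\Theta^\circ=-QG$. By (3), every steady state satisfies $e^\star=Gu^\star-x^{\rm ref}$. Hence $J_{\rm ss}(\Theta)=F(u^\star)$, where

$$
F(u)=(Gu-x^{\rm ref})^\top Q\,(Gu-x^{\rm ref})+2u^\top Ru \tag{7}
$$

is a strictly convex quadratic that does not depend on $\Theta$. By (2),

$$
\tfrac12\nabla F(u^\star)=G^\top Qe^\star+2Ru^\star=(\Theta-\Theta^\circ)^\top e^\star. \tag{8}
$$

So $\Theta^\circ$ induces the global minimizer of $F$. ∎

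The identities $J_{\rm ss}(\Theta)=F(u^\star)$ and (8) hold whether or not $\Theta$ and $\Theta^\circ$ are stabilizing.

### B. The scalar case

Let $n=m=1$ and, as in [1], $B>0$. The stabilizing parameters form the interval

$$
\mathcal S=(\Theta_-,\Theta_+)=\Bigl(-\frac{2R(1+A)}B,\ \frac{2R(1-A)}B\Bigr),
$$

along which $A_\Theta$ increases from $-1$ to $1$.

#### 1) Infinite-Horizon Limit ($N\to\infty$)

We can now prove the main result of [1].

**Proposition 2** (Scalar Infinite-Horizon Optimum, $A\ne1$; [1, Prop. 3]). *Let $A\ne1$ and $x^{\rm ref}\ne0$. The steady-state cost $J_{\rm ss}$, which equals the limiting average cost on $\mathcal S$, has a unique minimizer on $[\Theta_-,\Theta_+)$, namely*

$$
\Theta^\star=
\begin{cases}
\dfrac{QB}{A-1}, & \text{if } A+\dfrac{QB^2}{2R(A-1)}\in(-1,1),\\[10pt]
-\dfrac{2R(1+A)}{B}, & \text{otherwise.}
\end{cases} \tag{9}
$$

*Proof.* As $\Theta$ runs through $[\Theta_-,\Theta_+)$, the error $e^\star=g/(1-A_\Theta)\neq0$ traces a closed half-line once, starting at its endpoint. So does $u^\star=(e^\star+x^{\rm ref})/G$. On a closed half-line, the parabola $F$ has a unique minimizer: its vertex if that is an interior point, and the endpoint otherwise. By (8), $u^\star$ is the vertex exactly when $\Theta=\Theta^\circ=QB/(A-1)$. The vertex is therefore interior exactly when $\Theta^\circ\in\mathcal S$, which is the condition in (9). ∎

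In the second branch $A_{\Theta^\star}=-1$. There, both in [1] and here, $J_{\rm ss}(\Theta^\star)$ is the infimum of the average cost over $\mathcal S$. It is approached as $\Theta\downarrow\Theta_-$, and no stabilizing parameter attains it.

As an illustration, take the example of [1], with $A=0.4$ and $B=Q=R=x^{\rm ref}=1$. The parabola $F(u)=(\frac53u-1)^2+2u^2$ has its vertex at $u^\star=\frac{15}{43}$, where $e^\star=-\frac{18}{43}$. The incentive that induces this point is $2Ru^\star/e^\star=-\frac53$. It is stabilizing, since $A_\Theta=-\frac{13}{30}$.

If $A=1$, then $e^\star=0$ on $\mathcal S$ and the total cost stays finite. By (4) and (5),

$$
\lim_{N\to\infty}J(\Theta)=(\Sigma_0+\mu_0^2)\,\frac{Q+\Theta^2/(2R)}{1-A_\Theta^2},\qquad\Theta\in\mathcal S. \tag{10}
$$

We assume $\Sigma_0+\mu_0^2>0$, since otherwise every parameter has zero cost.

**Proposition 3** (Scalar Infinite-Horizon Optimum, $A=1$; [1, Prop. 4]). *Let $A=1$ and $\Sigma_0+\mu_0^2>0$. The unique minimizer of (10) on $\mathcal S$ is*

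$$
\frac{BQ}2-\sqrt{\frac{B^2Q^2}4+2QR}.
$$

*Proof.* The Cayley transform $A_\Theta=\frac{w-1}{w+1}$, that is, $\Theta=-\frac{4R}{B(1+w)}$, maps $w\in(0,\infty)$ bijectively onto $\mathcal S$. With $\omega=\sqrt{1+8R/(QB^2)}$,

$$
\frac{Q+\Theta^2/(2R)}{1-A_\Theta^2}
=\frac{Q(1+w)^2}{4w}+\frac{2R}{B^2w}
=\frac Q4\Bigl(2+w+\frac{\omega^2}w\Bigr).
$$

By the arithmetic-geometric mean inequality, the unique minimizer is $w=\omega$. It corresponds to $\Theta=-\frac{4R}{B(1+\omega)}=\frac{BQ}2(1-\omega)$. ∎

#### 2) High Follower Cost ($R\to\infty$)

Now fix $N$. Let $\Gamma(a)=\sum_{k=0}^{N-1}\mathbb E[e_k^2]$, computed along the recursion $e_{k+1}=ae_k+g$. This polynomial in $a$ involves neither $R$ nor $\Theta$, and (4) gives $J(\Theta)=S\,\Gamma(A_\Theta)$. Write $\alpha_j(a)=\sum_{k=0}^{N-1}a^{jk}$ for $j=1,2$.

The limit below is defined only if $\Gamma(A)>0$, which we therefore assume. It is derived in [1] from an expansion of $\log J$ at fixed $\Theta$. The proof here includes the bound on the minimizers that is needed to pass to the limit.

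**Proposition 4** (Scalar Optimum, $R\to\infty$; [1, Prop. 5]). *Suppose that $\Gamma(A)>0$. For each $R>0$, the cost $J$ attains its minimum on $\mathbb R$, and any choice of minimizers $\Theta_R$ satisfies*

$$
\lim_{R\to\infty}\Theta_R=-\frac{QB}2\,\frac{\Gamma'(A)}{\Gamma(A)}.
$$

*With $\alpha_j$ and $\alpha_j'$ evaluated at $A$,*

$$
\begin{aligned}
\Gamma(A)&=(\Sigma_0+\bar x_0^2)\alpha_2-2x^{\rm ref}\bar x_0\alpha_1+N(x^{\rm ref})^2,\\
\Gamma'(A)&=(\Sigma_0+\bar x_0^2)\alpha_2'-2x^{\rm ref}\bar x_0\alpha_1'
+\frac{2x^{\rm ref}}{1-A}\bigl[x^{\rm ref}(N-\alpha_1)-\bar x_0(\alpha_1-\alpha_2)\bigr],
\end{aligned}
$$

*where the last term is extended by continuity to $A=1$.*

*Proof.* The polynomial $\Gamma$ has a positive lower bound. Indeed, $\Gamma\ge\mathbb E[e_0^2]$. If $e_0=0$ almost surely, then $\Gamma(A)>0$ forces $N\ge2$ and $g\ne0$, and $\Gamma\ge g^2$. Hence $J$ is coercive and has a minimizer.

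Let $S_R$ and $a_R$ be the values of $S$ and $A_\Theta$ at $\Theta_R$. From $J(\Theta_R)\le J(0)$ and $J'(\Theta_R)=0$ we get

$$
Q\le S_R\le Q\,\frac{\Gamma(A)}{\Gamma(a_R)},\qquad
\Theta_R=-\frac{S_RB}2\,\frac{\Gamma'(a_R)}{\Gamma(a_R)}.
$$

So $S_R$ is bounded, and $(a_R-A)^2=B^2(S_R-Q)/(2R)\to0$. The inequalities now give $S_R\to Q$, and the equation gives the limit.

For $A\ne1$, use (5) with $e^\star=g/(1-a)$. At $a=A$ we have $e^\star=-x^{\rm ref}$, and so

$$
e_k=A^kx_0-x^{\rm ref},\qquad
\partial_ae_k=kA^{k-1}x_0-x^{\rm ref}\,\frac{1-A^k}{1-A}.
$$

Summing $\mathbb E[e_k^2]$ and $2\,\mathbb E[e_k\,\partial_ae_k]$ over $k$ gives the two formulas. Both sums are polynomials in $A$, which covers $A=1$. ∎

### C. Complements

The three characterizations are now proved, and this subsection is not needed for them. We first show that both branches of (9) are limits of finite-horizon optima. Squaring (5) and summing gives, for $a\ne1$ and $e^\star=g/(1-a)$,

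$$
\Gamma(a)=N(e^\star)^2+2e^\star(\mu_0-e^\star)\,\alpha_1(a)+\bigl(\Sigma_0+(\mu_0-e^\star)^2\bigr)\alpha_2(a). \tag{11}
$$

Together with $J=S\,\Gamma(A_\Theta)$, this is the closed form of [1, Prop. 2] with its terms regrouped.

**Proposition 5** (Long Finite Horizons). *In the setting of Proposition 2, let $\Theta_N$ minimize the horizon-$N$ cost over $[\Theta_-,\Theta_+]$. Then $\Theta_N\to\Theta^\star$.*

*Proof.* Comparison with each fixed $\Theta\in\mathcal S$ gives

$$
\limsup_{N\to\infty}J(\Theta_N)/N\le\inf_{\mathcal S}J_{\rm ss}=J_{\rm ss}(\Theta^\star). \tag{12}
$$

Consider any subsequence along which $\Theta_N$ converges, say to $\hat\Theta$, and write $a=A_{\Theta_N}$.

Suppose that $\hat\Theta=\Theta_+$, so that $a\to1$ with $a\le1$. We have $\mu_k=a^k\mu_0+g\sum_{j<k}a^j$. For fixed $K$ and large $N$, it follows that $|\mu_k|\ge K|g|/2-|\mu_0|$ for all $k\ge K$. Since $J\ge Q\sum_{k<N}\mu_k^2$ and $K$ is arbitrary, this contradicts (12).

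Thus $\hat\Theta<\Theta_+$, and both $e^\star$ and $|\alpha_1(a)|\le2/(1-a)$ stay bounded. The last term of (11) is nonnegative, so $J(\Theta_N)/N\ge J_{\rm ss}(\Theta_N)-O(1/N)$. By (12), $J_{\rm ss}(\hat\Theta)\le J_{\rm ss}(\Theta^\star)$. Proposition 2 gives $\hat\Theta=\Theta^\star$, and compactness gives the claim. ∎

Finally, the gradient in any dimension follows from the classical adjoint method [10], applied to a single sample path.

**Proposition 6** (Gradient; [1, Prop. 1]). *Let $\lambda_N=0$, $\Lambda_N=0$, $\lambda_k=2S\mu_k+A_\Theta^\top\lambda_{k+1}$, and $\Lambda_k=S+A_\Theta^\top\Lambda_{k+1}A_\Theta$. Then*

$$
\nabla J(\Theta)=\sum_{k=0}^{N-1}\Bigl[(\Sigma_k+\mu_k\mu_k^\top)\Theta+\bigl(\tfrac12\mu_k\lambda_{k+1}^\top+\Sigma_kA_\Theta^\top\Lambda_{k+1}\bigr)B\Bigr]R^{-1}.
$$

*Proof.* Let $q_k$ be the gradient of $\sum_{j=k}^{N-1}e_j^\top Se_j$ with respect to $e_k$. Then $q_N=0$ and $q_k=2Se_k+A_\Theta^\top q_{k+1}$. The parameter enters stage $k$ through $S$ and $A_\Theta$, so the chain rule gives

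$$
\nabla J(\Theta)=\sum_{k=0}^{N-1}\mathbb E\bigl[e_ke_k^\top\Theta+\tfrac12e_kq_{k+1}^\top B\bigr]R^{-1}.
$$

Differentiation commutes with expectation because the sample cost is a polynomial in $(\Theta,e_0)$ of degree at most two in $e_0$. Since $e_{k+1}-\mu_{k+1}=A_\Theta(e_k-\mu_k)$, backward induction gives $q_k=\lambda_k+2\Lambda_k(e_k-\mu_k)$. Hence $\mathbb E[e_kq_{k+1}^\top]=\mu_k\lambda_{k+1}^\top+2\Sigma_kA_\Theta^\top\Lambda_{k+1}$, which yields the formula. ∎

## IV. Conclusion

Under a bilinear incentive, a myopic follower with quadratic cost is paid twice that cost. The private parameter $R$ therefore enters the follower's response and the leader's steady-state optimality condition through the same term $2Ru$. Matching the two conditions gives the optimal incentive in any dimension, when $I-A$ is invertible and the result is stabilizing. In the scalar setting of Proposition 2, stability only confines the input to a half-line, which accounts for the other branch of the formula of [1].

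Two questions are not treated here.

*a) Active stability constraints:* For $n>1$, Proposition 1 does not identify the optimum when $\Theta^\circ$ fails to stabilize. By (7), the task is then to minimize $F$ over the steady-state inputs that stabilizing incentives can induce.

*b) Farsighted followers:* The identity (4) rests on Assumption 1. A follower who anticipates future payments need not satisfy (2), so the cost of inducing a given input would have to be recomputed.
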